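\documentclass[reqno,12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Limits of Stochastic Path Following for Quantization and Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang and Saab quantize a neuron with $N$ weights by applying a stochastic operator to one
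inner product per weight. For one-bit and ternary alphabets they obtain an entrywise error
of order $\log N$. We prove that no choice of operator improves this order, on any finite
alphabet, even if the operator changes with time and remembers all its earlier inputs.
If the algorithm may start from a Gaussian state, the answer depends on the arithmetic of
the alphabet. On a subset of a uniform grid, the error is still at least of order
$\log N/\sqrt{\log\log N}$. On the alphabet $\{-1,0,\sqrt2\}$, an explicit operator
quantizes and prunes with the optimal error $\sqrt{\log N}$.
\end{abstract}

\maketitle

\section{Introduction}

Post-training quantization replaces a trained neuron $w\in\R^N$ by a vector $q$ with entries
in a finite alphabet $\A$, so that $Xq\approx Xw$ on calibration data $X\in\R^{m\times N}$.
When $0\in\A$, the same procedure also prunes the neuron. Path-following methods
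\cite{LS,ZZS,SPFQ} choose the entries of $q$ one at a time. They use the inner product of the
current column of $X$ with the error made so far to compensate for that error.

Zhang and Saab \cite{ZS} placed these methods in a framework with two free ingredients, a
stochastic operator $\mathcal T$ and a scaling parameter that weakens the compensation.
Suppose in this introduction that $m=N$, that the columns of $X$ have unit norm, and that
$\|w\|_\infty<K$. With a scaling parameter of order $\log N$, they obtain
$\|X(w-q)\|_\infty=O(K\log N)$ with high probability on the alphabets $\{\pm2K\}$ and
$\{0,\pm2K\}$. On an infinite grid, where no scaling is needed, their analysis gives
$O(K\sqrt{\log N})$. We ask whether a better operator can close this gap.

The nearest earlier results concern online vector balancing, which is the case $w=0$,
$\A=\{\pm1\}$. The self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}, whose analysis
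underlies \cite{ZS}, has error $O(\log N)$. Liu, Sah and Sawhney \cite{LSS} start the walk
from a Gaussian vector and preserve its law exactly. This gives $O(\sqrt{\log N})$ with
steps in $\{0,\pm1\}$ or $\{\pm1,2\}$. They also observe that parity prevents exact
preservation with steps $\pm1$. Kulkarni, Reis and Rothvoss \cite{KRR} proved that
$\sqrt{\log N}$ is the optimal order for prefix sums among all online algorithms.
Aden-Ali \cite{AA} attained it in linear time with three coupled state vectors. His paper
mentions that barriers for relatives of the self-balancing walk motivated the construction,
but does not state them. In signal processing, Lipshitz and Vanderkooy \cite{LV} argued that a
one-bit error-feedback loop cannot be properly dithered. Finally, Saab, Zhang and Zhang
\cite{SZZ} give volumetric lower bounds on the Frobenius error of quantization formats,
regardless of the algorithm. None of these results rules out an error of order
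$\sqrt{\log N}$ within the framework of \cite{ZS}.

We rule it out for a much larger class of algorithms. The choice of $q_t$ may be any
randomized function of all the inner products seen so far. We do not assume that it is
unbiased, monotone, continuous or memoryless. We also consider starting from a Gaussian state,
which we call \emph{dither}. The best worst-case error, divided by $K$, has the following
order.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
alphabet & without dither & with dither\\ \hline
$\{\pm2K\}$ or $\{0,\pm2K\}$ & $\Theta(\log N)$ &
 between $\log N/\sqrt{\log\log N}$ and $\log N$\\
$\{-K,0,\sqrt2K\}$ & $\Omega(\log N)$ & $\Theta(\sqrt{\log N})$
\end{tabular}
\end{center}
The upper bounds in the first row are from \cite{ZS}, and the other bounds are proved here.
Thus the two quantization bounds of \cite{ZS} are optimal for path following. To reach
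$\sqrt{\log N}$ on a fixed finite alphabet, one needs both dither and an alphabet that lies on
no uniform grid.

Section \ref{notation} fixes notation, and Section \ref{schemes} defines the class of
algorithms. Section \ref{theory} contains the lower bounds. Section \ref{onebit} applies them
to one-bit quantization. Section \ref{prune} treats quantization with pruning and constructs
the operator for irrational alphabets.

\section{Notation}\label{notation}

The columns of $X$ are $X_1,\dots,X_N$. We write $\|\cdot\|$ for the Euclidean norm of a
vector and the operator norm of a matrix, and $\preceq$ for the positive semi-definite order.
The strictly lower triangular part of a square matrix $H$ is $H_<$. The density of
$\cN(0,\Sigma)$ is $\gamma_\Sigma$, and $\gamma=\gamma_1$ is the standard density on $\R$.

Our lower bounds use a single neuron with equal weights, $w=(\omega,\dots,\omega)$. We call
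$\omega$ \emph{admissible} for a finite alphabet $\A\subset\R$ if $2\omega\notin\A+\A$.
This excludes only finitely many values. The rounding errors $\xi_t=\omega-q_t$ lie in
$\Xi=\omega-\A$, and admissibility says that $\Xi\cap(-\Xi)=\emptyset$. In particular
$0\notin\Xi$. Put
\[
B=\max_{\xi\in\Xi}|\xi|,\qquad \kappa=\tfrac14\min_{\xi\in\Xi}\xi^2,\qquad \tau_0=\kappa/B.
\]
In Section \ref{theory}, the positive constants $c$ and $C$ may change from line to line.
They, and the meaning of ``large'', depend only on $\A$ and $\omega$.

\section{Path-Following Schemes}\label{schemes}

A \emph{scheme} over $\A$ consists of a number $\sigma\ge0$ and measurable probability kernels
$\pi_1,\dots,\pi_N$ with values in $\A$, used as in Algorithm \ref{algo}. Both may depend on
$m$, $N$, $w$ and the norms of all the columns. The scheme is \emph{undithered} if $\sigma=0$.
In every case, $X(w-q)=u_N-u_0$.

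\begin{algorithm}[h]
\caption{\textsc{Path Following}$(\sigma,\pi,w,X)$}\label{algo}
\begin{algorithmic}[1]
\State Draw $u_0\sim\cN(0,\sigma^2I_m)$.
\For{$t=1$ to $N$}
\State Compute $s_t=\langle u_{t-1},X_t\rangle$.
\State Draw $q_t\sim\pi_t(\,\cdot\mid s_1,\dots,s_t,q_1,\dots,q_{t-1})$.
\State Set $u_t=u_{t-1}+(w_t-q_t)X_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

On one layer, the algorithm of \cite{ZS} with scaling parameter $C_0$ is the undithered
scheme
\begin{equation}\label{eq:ZS}
q_t=\mathcal T\Big(w_t+\frac{s_t}{C_0\|X_t\|^2}\Big).
\end{equation}
Our definition also allows clipping, schedules for $C_0$, and corrections based on past
rounding errors. An undithered scheme can even adapt to $\|u_{t-1}\|$, which it can compute
from its history. Private random seeds are covered by conditioning on them. We call the
sequence $(s_t,\xi_t)_t$ the \emph{transcript}.

Here is the idea of the lower bound. Give the scheme random orthonormal columns. If it lets
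the variance of the error per coordinate grow to order $\log N$, then the largest coordinate
has order $\log N$. To prevent this, its mean response to $s_t$ must have a steep slope.
The response is bounded, so it must then be noticeably nonlinear. We design short patterns of
correlated columns, called tests, that turn this nonlinearity into a small bias. Many
orthogonal copies of a test produce a large error in one direction. We hide the copies at
random times among a much larger number of ordinary columns, so that memory does not help the
scheme to recognize them.

\section{Theoretical analysis}\label{theory}

\subsection{Main Theorem}

\begin{theorem}\label{main}
Let $\A$ be finite, let $\omega$ be admissible, and let $w=(\omega,\dots,\omega)\in\R^N$.
Suppose that $n=\min\{m,N\}$ is large.
\begin{enumerate}[(a)]
\item There is a random matrix $X\in\R^{m\times N}$ with unit columns on which every
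undithered scheme over $\A$ satisfies
\[
\|X(w-q)\|_\infty\ge c\log n
\]
with probability at least $1-\exp(-n^c)$.
\item Suppose also that $\A\subset a_0+\delta\Z$ and $\omega\notin a_0+\delta\Z$ for some
$a_0\in\R$ and $\delta>0$. There is a random matrix $X\in\R^{m\times N}$ with unit columns on
which every scheme over $\A$, with any $\sigma\ge0$, satisfies
\[
\|X(w-q)\|_\infty\ge \frac{c\log n}{\sqrt{\log\log n}}
\]
with probability at least $1-\exp(-n^c)$.
\end{enumerate}
\end{theorem}

The matrix is drawn before the scheme runs, from a law that does not depend on the scheme.
By averaging, each scheme also has a deterministic matrix with the same property.

\begin{proof}
Let $\Lambda$ be a large integer. Set $U=A^\Lambda$ in case (a) and $U=\Lambda^{A\Lambda}$ in
case (b), where $A$ is the constant of Lemma \ref{lem:testsA} or Lemma \ref{lem:testsB},
respectively. Together with Lemma \ref{lem:trial}, these give a random matrix $V$ with unit
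columns and with at most $U^{45}$ rows and columns, on which every scheme under consideration
satisfies
\begin{equation}\label{eq:trial}
\P\Big(|(V\xi)_1|\ge\tfrac16\sqrt{\Lambda\log U}\Big)\ge U^{-48}.
\end{equation}
Take the largest $\Lambda$ with $U^{95}\le n$. Then $U\ge n^{1/190}$. Moreover,
$\Lambda\ge c\log n$ in case (a), and $\Lambda\ge c\log n/\log\log n$ in case (b).

Let $X$ be block diagonal with $U^{49}$ independent copies of $V$. Complete it to size
$m\times N$ by adding zero rows and then repeating an unused standard basis vector as a column.
Conditionally on the earlier copies, the scheme acts on the next copy as a scheme with the same
$\sigma$ and a fresh initial state. Hence the event in \eqref{eq:trial} fails for all copies
with probability at most $(1-U^{-48})^{U^{49}}\le e^{-U}$.
\end{proof}

\subsection{Technical Lemmas}

Throughout, $\Lambda$ is a large integer, $U\ge\Lambda^5$ is an integer, and
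\[
S=U^{14},\qquad T=\Lambda^5S\le U^{15},\qquad M=T^2.
\]
The \emph{plain input} consists of $M$ independent \emph{rounds}. Each round presents the $T$
columns of a uniformly random orthonormal frame $\Phi\in\R^{M\times T}$. Let $u^{(r)}$ be the
state after round $r$. During that round, the scheme receives the entries of
$s=\Phi^\top u^{(r-1)}$ and produces $\xi\in\Xi^T$, and $u^{(r)}=u^{(r-1)}+\Phi\xi$. Put
$\tau=\|u^{(r-1)}\|/\sqrt M$. The round is \emph{correcting} if
\[
\tau_0\le\tau\le\sqrt\Lambda\qquad\text{and}\qquad\langle s,\xi\rangle\le-\kappa T .
\]
Our first lemma says that a scheme with small error has many correcting rounds.

\begin{lemma}\label{lem:heat}
Let $D=\sqrt{\Lambda M}/3$. On the plain input, every scheme satisfies at least one of the
following.
\begin{enumerate}[(i)]
\item With probability at least $1/2$, we have $\|u^{(r)}-u^{(0)}\|\ge D$ for some $r\le M$.
\item A uniformly random round is correcting with probability at least $c/\Lambda$.
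\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be the first $r$ with $\|u^{(r)}-u^{(0)}\|\ge D$, or $R=M$ if there is none. A round
moves the state by at most $B\sqrt T\le D/2$, so $\|u^{(r)}-u^{(0)}\|\le3D/2$ for $r\le R$.
Let $\nu$ be the number of correcting rounds. We show that
\begin{equation}\label{eq:stop}
\E R\le C\Lambda M/T+C\Lambda\,\E\nu .
\end{equation}
If (i) fails, then $\E R\ge M/2$, and \eqref{eq:stop} gives (ii). We prove \eqref{eq:stop}
conditionally on $u^{(0)}$. Given the past, each round has $\E\|s\|^2=T\tau^2$.

Suppose first that $\|u^{(0)}\|<2D$. Then $\tau^2\le\Lambda$ in every round $r\le R$. Also,
\[
\|u^{(r)}\|^2-\|u^{(r-1)}\|^2=\|\xi\|^2+2\langle s,\xi\rangle\ge4\kappa T+2\langle s,\xi\rangle .
\]
If $\tau<\tau_0$, the right side has conditional mean at least $4\kappa T-2B\tau T\ge2\kappa T$.
Otherwise, with $\chi$ the indicator that the round is correcting,
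\[
2\langle s,\xi\rangle\ge-2\kappa T-2B\sqrt T\|s\|\chi
\ge-2\kappa T-\frac{\kappa\|s\|^2}{\Lambda}-\frac{B^2\Lambda T}{\kappa}\chi .
\]
In both cases the conditional mean increase is at least $\kappa T-C\Lambda T\,\E\chi$.
Summing over $r\le R$ and using $\|u^{(R)}\|\le4D$ gives \eqref{eq:stop}.

Now suppose that $\|u^{(0)}\|\ge2D$. For $r\le R$, let $v_r=u^{(r)}/\|u^{(r)}\|$ and let
$\phi_r$ be the angle between $v_{r-1}$ and $v_r$. Condition on the past and on the transcript
of round $r$. This determines $\phi_r$, and the law of $\Phi$ remains invariant under
orthogonal maps that fix $v_{r-1}$. So the conditional mean of $v_r$ is $v_{r-1}\cos\phi_r$.
The part of $\Phi\xi$ orthogonal to $v_{r-1}$ has squared norm
\[
\|u^{(r)}\|^2\sin^2\phi_r=\|\xi\|^2-\frac{\langle s,\xi\rangle^2}{M\tau^2}
\ge4\kappa T\Big(1-\frac{\|s\|^2}{M\tau^2}\Big).
\]
Given the past alone, the right side has mean at least $2\kappa T$. We have
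$\|u^{(r)}\|\le2\|u^{(0)}\|$, $\langle v_{r-1},v_0\rangle\ge1/2$, and
$1-\cos\phi\ge\frac12\sin^2\phi$. Therefore $1-\langle v_r,v_0\rangle$ increases in conditional
mean by at least $\kappa T/(8\|u^{(0)}\|^2)$ in each round $r\le R$. On the other hand,
\[
1-\langle v_R,v_0\rangle=\tfrac12\|v_R-v_0\|^2\le2(3D/2)^2/\|u^{(0)}\|^2 .
\]
Thus $\E R\le36D^2/(\kappa T)$, which again gives \eqref{eq:stop}.
\end{proof}

We next study memoryless responses to the normalized input $x=s/\tau$. A \emph{rule} is a
family $p=(p_\xi)_{\xi\in\Xi}$ of measurable functions $p_\xi:\R\to[0,1]$ with sum $1$. Its
\emph{slope} is $\tau\sum_\xi\xi\int xp_\xi(x)\gamma(x)\,dx$. The rule is \emph{correcting}
if its slope is at most $-\kappa/4$.

A \emph{test} of length $\ell$ is a pair $(H,\Sigma)$ of positive definite $\ell\times\ell$
matrices such that $H$ has unit diagonal, $H\succeq I/2$, and $\Sigma\preceq H$. It supplies
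the inputs $s=\Sigma^{1/2}g+H_<\xi$ one at a time, where $g\sim\cN(0,\tau^2I)$. For fixed
$\xi$, the map $g\mapsto x=s/\tau$ is affine. Hence, for any kernels, the density of $(x,\xi)$
is the product of the kernel probabilities and $\gamma_\Sigma(x-H_<\xi/\tau)$. In particular,
the likelihood ratio with respect to the inputs $s=g$ does not depend on the kernels. It is
\begin{equation}\label{eq:lambda}
\lambda(x,\xi)=\frac{\gamma_\Sigma(x-H_<\xi/\tau)}{\gamma_I(x)}.
\end{equation}
The \emph{bias} of the test on rules $p^1,\dots,p^\ell$ is the mean of the last rounding error,
\begin{equation}\label{eq:bias}
\beta=\sum_{\xi\in\Xi^\ell}\int\xi_\ell\,\lambda(x,\xi)\prod_{a=1}^\ell
p^a_{\xi_a}(x_a)\gamma(x_a)\,dx .
\end{equation}
Without the factor $\xi_\ell$, this expression equals $1$.

\begin{definition}\label{def:complete}
A family $\F$ of tests is \emph{$U$-complete} if the following hold.
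\begin{enumerate}[(i)]
\item The sum of $\Lambda^{5\ell}$ over the tests is at most $U$, and each test has
$\ell|\A|^\ell\le U$.
\item For each test and each $\tau\ge\tau_0$, we have
$\int\max_\xi\lambda(x,\xi)^2\gamma_I(x)\,dx\le C$.
\item For each $\tau\in[\tau_0,\sqrt\Lambda]$, every sequence of $\Lambda^4$ correcting rules
has a subsequence on which some test in $\F$ has $|\beta|\ge1/U$.
\end{enumerate}
\end{definition}

The matrix $H$ will be a Gram matrix of columns. Without dither, the state vanishes on unused
coordinates, and this lets us realize tests with $\Sigma\ne H$. Two columns then suffice.

\begin{lemma}\label{lem:testsA}
There is an integer $A=A(\A,\omega)\ge2$ such that an $A^\Lambda$-complete family exists for
every large $\Lambda$.
\end{lemma}

\begin{proof}
For $v\in[\frac14,\frac12]$ and $\rho\in[0,\frac12]$, consider the test
\[
H=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad
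\Sigma=\begin{pmatrix}1/2&0\\0&v\end{pmatrix}.
\]
Its likelihood ratio is bounded by $C$ when $\tau\ge\tau_0$. Fix
$\tau\in[\tau_0,\sqrt\Lambda]$ and correcting rules $p^1,p^2$. Put
\[
\mu_\xi=\int p^1_\xi\gamma_{1/2},\quad f=\sum_\xi\xi p^2_\xi,\quad
G(v,z)=\int f(x)\gamma_v(x-z)\,dx,\quad G_k(v)=\partial_z^kG(v,0).
\]
The bias is $\beta(v,\rho)=\sum_\xi\mu_\xi G(v,\rho\xi/\tau)$. Since $|f|\le B$, its
derivatives of any fixed order are bounded by a constant. We claim that
$\sup|\beta|\ge e^{-A_1\Lambda}$ for a large constant $A_1$. The tests on a grid of mesh
$ce^{-A_1\Lambda}$ then form the required family. Suppose that the claim fails. The constants
below do not depend on $A_1$.

The numbers $\xi^2$, $\xi\in\Xi$, are distinct and nonzero. So the matrix
$(\xi^{2l+1})_{0\le l<|\A|,\,\xi\in\Xi}$ is invertible. As $\mu$ is a probability vector, some
odd $k=2l+1<2|\A|$ has $|\sum_\xi\mu_\xi\xi^k|\ge c$. Now
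\[
\partial_\rho^k\beta(v,0)=\tau^{-k}G_k(v)\sum_\xi\mu_\xi\xi^k .
\]
A $k$-th finite difference with step $h$ bounds the left side in absolute value by
$C(h^{-k}e^{-A_1\Lambda}+h)$. Take $h=e^{-A_1\Lambda/(k+1)}$ and use $\tau^2\le\Lambda$. For
large $A_1$, we get
\begin{equation}\label{eq:small}
|G_k(v)|\le e^{-cA_1\Lambda},\qquad \tfrac14\le v\le\tfrac12 .
\end{equation}

We extend this estimate to larger variances. The function $G_k(1/\zeta)$ is a fixed linear
combination of $\zeta^{(k+j+1)/2}\int f(x)x^je^{-\zeta x^2/2}dx$ for $0\le j\le k$. It is
therefore holomorphic for $\operatorname{Re}\zeta>0$, and
\[
|G_k(1/\zeta)|\le C_1|\zeta|^{k+1/2}y^{-(k+1)/2}\qquad
\text{when }\operatorname{Re}\zeta\ge y>0,
\]
with a constant $C_1\ge1$. Fix $y\in(0,\frac12]$ and define
\[
\psi(\zeta)=C_1^{-1}y^{(k+1)/2}(\zeta+y)^{-k-1/2}\,G_k\big(1/(\zeta+y)\big).
\]
Then $|\psi|\le1$ on the right half-plane, and $|\psi|\le e^{-cA_1\Lambda}$ on $[2,3]$ by
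\eqref{eq:small}. Let $\eta$ be the harmonic measure of $[2,3]$ in the half-plane slit along
$[2,3]$. The two-constants theorem \cite[Section 4.3]{Ran}, which is the maximum principle for
$\log|\psi|$, gives $|\psi|\le e^{-cA_1\Lambda\eta}$ there. Harnack's inequality in the disc
$|\zeta-1|<1$ gives $\eta(y)\ge y\eta(1)/2$. Evaluating at $\zeta=y=1/(2v)$, we obtain
\begin{equation}\label{eq:large}
|G_k(v)|\le Cv^{-k/2}e^{-cA_1\Lambda/v},\qquad v\ge1 .
\end{equation}

The heat equation gives $G_j'=G_{j+2}/2$. Also $|G_j(v)|\le Cv^{-j/2}$ for $j\le k$. If
$l\ge1$, we integrate by parts repeatedly, with no boundary terms at infinity, and find
\[
|G_1(1)|=\frac{2^{-l}}{(l-1)!}\Big|\int_1^\infty(v-1)^{l-1}G_k(v)\,dv\Big|
\le C\int_0^\infty v^{-3/2}e^{-cA_1\Lambda/v}dv\le\frac{C}{\sqrt{A_1\Lambda}} .
\]
If $l=0$, the same bound follows directly from \eqref{eq:large}. But $\tau G_1(1)$ is the
slope of $p^2$, so $|G_1(1)|\ge\kappa/(4\sqrt\Lambda)$. This is a contradiction for large $A_1$.
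\end{proof}

With dither, we can only use tests with $\Sigma=H$. To construct them, we associate with a rule
$p$ the entire functions
\begin{equation}\label{eq:F}
\Gamma_\xi(z)=\int p_\xi(x)\gamma(x-\tau z)\,dx,\qquad
F(t,z)=\sum_{\xi\in\Xi}e^{t\xi}\,\Gamma_\xi(t+z)=\sum_{i,j\ge0}F_{ij}t^iz^j .
\end{equation}
The next lemma finds coefficients $F_{ij}$ that cannot be small. Its first part is a
quantitative relative of the parity obstruction in \cite{LSS}, and is the only place where we
use that $\A$ lies on a grid.

\begin{lemma}\label{lem:active}
Under the hypotheses of Theorem \ref{main}(b), there are $\varepsilon\in(0,1)$ and an integer
$J$, depending only on $\A$ and $\omega$, with the following property. Let
$\tau\in[\tau_0,\sqrt\Lambda]$ and let $p$ be a correcting rule. Call $(i,j)$ \emph{active} if
$i\ge1$ and $|F_{ij}|\ge\varepsilon^{i+j}$. Then
\begin{enumerate}[(i)]
\item some pair $(k,0)$ with $1\le k\le C\Lambda$ is active;
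\item some pair $(1,k')$ with $2\le k'\le C\Lambda$ is active;
\item the differences $i-j$ of the active pairs with $i+j\le J$ have greatest common
divisor $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_\xi\Gamma_\xi=1$ and $\sum_\xi|\Gamma_\xi(z)|\le e^{\Lambda|z|^2/2}$. We use the
following observation twice. Fix $z_0\ne0$. Suppose that an entire function $\sum_ja_jz^j$ is
bounded by $e^{C\Lambda}$ on $|z|=2|z_0|$, and that $|\sum_{j\ge j_0}a_jz_0^j|\ge c$ for some
$j_0\ge1$. By Cauchy's estimate, the terms with $j>C'\Lambda$ contribute at most $c/2$. Hence
$|a_j|\ge\frac c2(2|z_0|)^{-j}$ for some $j\in[j_0,C'\Lambda]$.

For (i), let $t_0=2\pi\sqrt{-1}/\delta$. All the numbers $e^{t_0\xi}$ equal
$e^{t_0(\omega-a_0)}\ne1$. Thus $|F(t_0,0)-F(0,0)|\ge c$, and the observation applies to
$F(\cdot,0)$.

For (ii), let $\psi(z)=\partial_tF(0,z)=\sum_\xi\xi\Gamma_\xi(z)$. Its coefficients are the
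$F_{1j}$. It is bounded by $B$ on $\R$, and $\psi'(0)$ is the slope of $p$. At $z_0=12B/\kappa$
we get $|\psi(z_0)-\psi(0)-\psi'(0)z_0|\ge B$. Apply the observation with $j_0=2$.

For (iii), let $P(y)=\prod_{\xi\in\Xi}(y-\xi)$. By \eqref{eq:F},
\begin{equation}\label{eq:system}
P(\partial_t-\partial_z)F=0,\qquad F(0,z)=1 .
\end{equation}
Fix a prime $d$. We claim that no complex formal power series satisfies both \eqref{eq:system}
and
\begin{equation}\label{eq:mod}
F_{ij}=0\quad\text{whenever }i\ge1\text{ and }d\nmid i-j .
\end{equation}
Such a series would obey $F(t,z)=F(\bar\zeta t,\zeta z)$ with $\zeta=e^{2\pi\sqrt{-1}/d}$.
If $d=2$, then $F(t,-t)$ is even and is annihilated by $P(\partial_t)$. It is thus a linear
combination of the $e^{t\xi}$, and it vanishes because $\Xi\cap(-\Xi)=\emptyset$. This
contradicts $F(0,0)=1$.

If $d\ge3$, then $F$ is also annihilated by $P(\zeta\partial_t-\bar\zeta\partial_z)$. The
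operators $\partial_t-\partial_z$ and $\zeta\partial_t-\bar\zeta\partial_z$ commute and are
linearly independent, and $P$ has simple roots. So $F$ is a finite sum of joint eigenvectors.
These are multiples of $e^{at+bz}$ with $a-b\in\Xi$ and $\zeta a-\bar\zeta b\in\Xi$. Since
these two numbers are real, so are $b+\bar a$ and $\bar\zeta(b+\bar a)$. Hence $b=-\bar a$.
The identity $F(0,z)=1$ requires a term with $b=0$. That term has $a=0$, so $0\in\Xi$, a
contradiction. This proves the claim.

Conditions \eqref{eq:system} and \eqref{eq:mod} are linear equations in the $F_{ij}$, and each
involves finitely many unknowns. As they have no solution, some finite linear combination of
them reads $0=1$. This combination depends only on $\Xi$ and $d$. Consequently there are $J_d$
and $c_d>0$ such that every solution of \eqref{eq:system} has $|F_{ij}|\ge c_d$ for some pair
with $i\ge1$, $i+j\le J_d$ and $d\nmid i-j$. The case $d=2$ gives a nonzero difference whose
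prime factors are at most $J_2$. Now let $J=\max J_d$ and $\varepsilon\le\min c_d$, over the
primes $d\le\max\{2,J_2\}$.
\end{proof}

\begin{lemma}\label{lem:testsB}
Under the hypotheses of Theorem \ref{main}(b), there is an integer $A=A(\A,\omega)$ such that,
for every large $\Lambda$, there is a $\Lambda^{A\Lambda}$-complete family whose tests all have
$\Sigma=H$.
\end{lemma}

\begin{proof}
Let $A_1$ be a large constant. Let $\F$ contain every test $(H,H)$ of length
$\ell\le A_1\Lambda$ whose entries below the diagonal are nonnegative integer multiples of
$\Lambda^{-6}$ with sum at most $A_1\Lambda^{-5}$. For each $\ell$ there are at most
$(\ell^2+1)^{A_1\Lambda}$ such tests, which gives Definition \ref{def:complete}(i).

More generally, let $H=I+h$, where $h$ is complex symmetric with zero diagonal and
$|h_{ab}|\le\Lambda^{-3}$. Then $\|h\|\le C\Lambda^{-2}$, $\|H_<\xi/\tau\|\le C\Lambda^{-3/2}$,
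and $|\log\det H|\le C/\Lambda$. So \eqref{eq:lambda} gives
$|\lambda|\le2\exp(C\Lambda^{-3/2}\|x\|^2)$. This bound has $L^2(\gamma_I)$ norm at most $3$
for large $\Lambda$. This proves Definition \ref{def:complete}(ii). It also shows that the bias
$\beta(h)$ is holomorphic and bounded by $3B$ on this polydisc. We verify
Definition \ref{def:complete}(iii) in three steps.

\emph{Step 1: the Taylor coefficients of the bias.} For $b<a$, Plackett's identity
$\partial\gamma_H/\partial h_{ab}=\partial_a\partial_b\gamma_H$ \cite{Pla} gives
\[
\frac{\partial}{\partial h_{ab}}\gamma_H(x-H_<\xi/\tau)
=(-\partial_a)(\xi_b/\tau-\partial_b)\,\gamma_H(x-H_<\xi/\tau).
\]
View a monomial $\prod_{b<a}h_{ab}^{n_{ab}}$ as a directed graph with $n_{ab}$ edges from $b$
to $a$. Let $i_a$ and $j_a$ be the out-degree and in-degree of $a$. At $h=0$ the integral
\eqref{eq:bias} and its derivatives factor over the vertices. By \eqref{eq:F}, a vertex
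$a<\ell$ contributes
\[
\sum_\xi\int p^a_\xi\,(\xi/\tau-\partial)^{i_a}(-\partial)^{j_a}\gamma
=i_a!\,j_a!\,\tau^{-i_a-j_a}F^a_{i_aj_a},
\]
where $F^a$ belongs to $p^a$. The last vertex contributes
$\sum_\xi\xi\int p^\ell_\xi(-\partial)^{j_\ell}\gamma$. This equals $\tau$ times the same
expression with $i_\ell=1$, because $\sum_\xi p^\ell_\xi=1$ and $\int\gamma^{(j_\ell+1)}=0$.
With the convention $i_\ell=1$, the coefficient of the monomial is therefore
\begin{equation}\label{eq:coef}
\frac{\tau}{\prod_{b<a}n_{ab}!}\prod_{a=1}^\ell i_a!\,j_a!\,\tau^{-i_a-j_a}F^a_{i_aj_a}.
\end{equation}
Suppose that the graph has $L\ge1$ edges and that $(i_a,j_a)$ is active for $p^a$ for every
$a$. We have $\sum_a(i_a+j_a)=2L+1$ and $\prod_bn_{ab}!\le j_a!$. So \eqref{eq:coef} has
absolute value at least $\varepsilon^{2L+1}\tau^{-2L}\ge\Lambda^{-2L}$.

\emph{Step 2: a graph with active degrees.} Label each correcting rule by $k$, $k'$, and its
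set of active pairs with $i+j\le J$, as in Lemma \ref{lem:active}. There are at most
$C\Lambda^2$ labels. Among $\Lambda^4$ correcting rules, at least $c\Lambda^2$ share a label,
and we use only these.

Let $d_0$ be a nonzero difference $i-j$ from this set of pairs. The differences generate
$\Z/d_0\Z$, so each residue is a sum of at most $J$ of them. It follows that every integer $y$
with the sign of $d_0$ and $|y|\ge J^2$ is a sum of at most $C|y|$ differences, with repetitions
allowed. Choose positive integers $n_1,n_2$ such that
\[
y_1=n_1k\ge J,\qquad y_2=1+n_2(k'-1)\ge J,
\]
and such that $y_2-y_1$ has the sign of $d_0$ and absolute value at least $J^2$. Since
$k,k'\le C\Lambda$, we can do this with $y_1,y_2\le C\Lambda$.

List $n_1$ vertices of type $(k,0)$. Then list at most $C\Lambda$ vertices of active types with
$i+j\le J$ whose differences sum to $y_2-y_1$, in nonincreasing order of difference. Finally
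list $n_2$ vertices of type $(1,k')$. Go through the list, keeping a pool of edges that have a
tail but no head. A vertex of type $(i,j)$ becomes the head of $j$ edges in the pool, and then
adds $i$ new ones.

After the first group, the pool has size $y_1$. During the second group its size first rises
and then falls, ending at $y_2$, so it is always at least $J$. Before each vertex of the third
group its size is at least $k'$. Thus the construction never stops. At the end the pool holds
only the edge added by the last vertex, which we discard. The resulting graph has the listed
types, $1\le L\le C\Lambda$ edges, and $\ell\le L+1$ vertices. Choose $A_1$ so that
$10L\le A_1\Lambda$, and assign $\ell$ of the equally labelled rules to the vertices, in order.

\emph{Step 3: from a coefficient to a value.} Set $h_{ab}=0$ when $n_{ab}=0$. Write the
remaining entries, of which there are at most $L$, as $\Lambda^{-6}y$. Let $Q(y)$ be the Taylor
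polynomial of $\beta$ of total degree $10L$. By Step 1, it has a coefficient of absolute value
at least $\Lambda^{-8L}$. Let $\mathcal G$ be the set of nonnegative integer vectors with sum at
most $10L$. Newton's formula reads
\[
Q(y)=\sum_{\nu\in\mathcal G}\Delta^\nu Q(0)\prod_i\binom{y_i}{\nu_i}.
\]
Here $|\mathcal G|\le4^{10L}$ and $|\Delta^\nu Q(0)|\le2^{10L}\max_{\mathcal G}|Q|$. The
absolute values of the coefficients of each binomial polynomial sum to $1$. Hence
$\max_{\mathcal G}|Q|\ge8^{-10L}\Lambda^{-8L}\ge\Lambda^{-9L}$ for large $\Lambda$.

At a point of $\mathcal G$, all entries of $h$ are at most $\Lambda^{-4}$. Cauchy's estimate
for $z\mapsto\beta(zh)$ on $|z|\le\Lambda$ gives $|\beta-Q|\le3B\Lambda^{-10L}$. So some point
of $\mathcal G$, which defines a test in $\F$, has
$|\beta|\ge\frac12\Lambda^{-9L}\ge\Lambda^{-A_1\Lambda}$.
\end{proof}

We now pass from rules to schemes with memory. Let $\F$ be $U$-complete. Split $\{1,\dots,T\}$
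into $\Lambda^5$ consecutive blocks of length $S$. A \emph{placed test} is a test in $\F$
together with an increasing sequence of blocks $I_1,\dots,I_\ell$. There are at most $U$ placed
tests. Choose one uniformly. Then choose uniformly a sequence of $U^3$ pairwise disjoint tuples
from $I_1\times\dots\times I_\ell$.

Let $\widetilde H$ and $\widetilde\Sigma$ be the $T\times T$ matrices that equal $H$ and
$\Sigma$ on each chosen tuple and agree with the identity elsewhere. Let $y\in\{0,1\}^T$
indicate the last entries of the tuples.

\begin{lemma}\label{lem:plant}
Let $\tau\in[\tau_0,\sqrt\Lambda]$, and let $g\sim\cN(0,\tau^2I_T)$ be independent of these
choices. Fix any kernels $\pi_1,\dots,\pi_T$. Let $\P_0$ refer to the inputs $s=g$, and $\P_1$
to the inputs $s=\widetilde\Sigma^{1/2}g+\widetilde H_<\xi$. Then
\[
\P_1\big(|\langle y,\xi\rangle|\ge U^2/4\big)\ge
\frac1{4U}\Big(\P_0\big(\langle s,\xi\rangle\le-\kappa T\big)-\frac CU\Big).
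\]
\end{lemma}

\begin{proof}
We first work under $\P_0$, where the $x_t=s_t/\tau$ are independent standard Gaussians. Each
block $I$ defines a random rule
\[
p^I_\xi(x)=\frac1S\sum_{t\in I}\pi_t(\omega-\xi\mid s_1,\dots,s_{t-1},\tau x,q_1,\dots,q_{t-1}).
\]
Fix a placed test. For $\mathbf t=(t_1,\dots,t_\ell)\in I_1\times\dots\times I_\ell$, let
$\lambda_{\mathbf t}$ be \eqref{eq:lambda} evaluated at $(x_{t_a},\xi_{t_a})_{a\le\ell}$. Let
$Z$, $Y$ and $W$ be the averages over $\mathbf t$ of $\lambda_{\mathbf t}$,
$\lambda_{\mathbf t}\xi_{t_\ell}$ and $\lambda_{\mathbf t}^2$, respectively. Let $\beta$ be the
bias of the test on $p^{I_1},\dots,p^{I_\ell}$. We claim that
\begin{equation}\label{eq:conc}
\E_0|Z-1|+\E_0|Y-\beta|\le CU^{-6},\qquad \E_0W\le C .
\end{equation}

The second bound follows from Definition \ref{def:complete}(ii). For the first, let
$\hat\nu_a$ be the empirical measure of $(x_t,\xi_t)_{t\in I_a}$, and let $\nu_a$ have density
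$p^{I_a}_\xi(x)\gamma(x)$. Let $f$ be $\lambda$ or $\lambda\xi_\ell$, and let
$f_*=\max_\xi|f|$. The difference to be bounded is the sum over $a\le\ell$ of
\[
\int f\,d\big(\hat\nu_1\otimes\dots\otimes\hat\nu_{a-1}\otimes(\hat\nu_a-\nu_a)\otimes
\nu_{a+1}\otimes\dots\otimes\nu_\ell\big).
\]
The measures $\nu_b$ with $b>a$ depend on the transcript in $I_a$. However, each is at most the
deterministic measure $\mu$, the product of $\gamma(x)\,dx$ and counting measure on $\Xi$. So
this term is bounded in absolute value by
\[
\int\Big|\int f\,d(\hat\nu_a-\nu_a)\Big|\,
d\big(\hat\nu_1\otimes\dots\otimes\hat\nu_{a-1}\otimes\mu^{\otimes(\ell-a)}\big).
\]
Condition on the history before $I_a$ and fix the other arguments of $f$. The inner integral is
then an average of $S$ martingale differences, each with variance at most
$\int f_*^2\gamma(x_a)\,dx_a$. By Jensen's inequality, the last display has mean at most
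$|\A|^\ell S^{-1/2}\|f_*\|_{L^2(\gamma_I)}$. Since $\ell|\A|^\ell\le U$, this proves
\eqref{eq:conc}.

Similarly, $\langle s,\xi\rangle/T$ differs from the average slope of the rules $p^I$ by an
average of $T$ martingale differences, each with variance at most $B^2\Lambda$. By Markov's
inequality and a union bound, the following hold outside an event of probability $C/U$. This
last difference is at most $\kappa/2$ in absolute value, and every placed test satisfies
\begin{equation}\label{eq:good}
|Z-1|\le U^{-4},\qquad|Y-\beta|\le U^{-4},\qquad W\le U^2 .
\end{equation}
Call a placed test \emph{good} if \eqref{eq:good} holds and $|\beta|\ge1/U$. Suppose that
$\langle s,\xi\rangle\le-\kappa T$ and that the exceptional event does not occur. Then the
average slope is at most $-\kappa/2$, while every slope is at least $-B\sqrt\Lambda$. So at
least $\kappa\Lambda^5/(4B\sqrt\Lambda)\ge\Lambda^4$ of the rules are correcting. By
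completeness,
\begin{equation}\label{eq:exists}
\P_0(\text{some placed test is good})\ge\P_0(\langle s,\xi\rangle\le-\kappa T)-C/U .
\end{equation}

Fix a transcript and a placed test that is good for it. Draw $U^3$ tuples independently, with
probabilities proportional to $\lambda_{\mathbf t}$. Using
$2\lambda_{\mathbf t}\lambda_{\mathbf t'}\le\lambda_{\mathbf t}^2+\lambda_{\mathbf t'}^2$, we
see that two given draws share an entry with probability at most $\ell W/(SZ^2)\le4U^{-11}$.
Each $\xi_{t_\ell}$ has mean $Y/Z$, and $|Y/Z|\ge1/(2U)$. Let $\mathcal E$ be the event that the
tuples are disjoint and $|\langle y,\xi\rangle|\ge U^2/4$. By Chebyshev's inequality, its
probability $\mathbb Q(\mathcal E)$ under this sampling is at least
$1-4U^{-5}-16B^2/U\ge1/2$. Also $Z^{U^3}\ge1/2$.

Finally, consider $\P_1$. Given the placed test and the disjoint tuples, the likelihood ratio of
the transcript with respect to $\P_0$ is the product of their $\lambda_{\mathbf t}$, by
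\eqref{eq:lambda} applied to $(\widetilde H,\widetilde\Sigma)$. Each sequence of disjoint tuples
is chosen with probability at least $S^{-\ell U^3}$. Hence
\[
\P_1\big(|\langle y,\xi\rangle|\ge U^2/4\ \big|\ \text{placed test}\big)
\ge\E_0\big[Z^{U^3}\mathbb Q(\mathcal E)\big]\ge\tfrac14\,\P_0(\text{this placed test is good}).
\]
Average over the placed tests and apply \eqref{eq:exists}.
\end{proof}

It remains to realize these inputs by data columns.

\begin{lemma}\label{lem:trial}
Let $\F$ be $U$-complete. There is a random matrix $V$ with $M+T+1$ rows and $T^3$ unit columns
such that \eqref{eq:trial} holds for every undithered scheme. If all tests in $\F$ have
$\Sigma=H$, then \eqref{eq:trial} holds for every scheme.
\end{lemma}

\begin{proof}
We first construct at most $T^3$ random columns $V_t\in\R^M\oplus\R^T$, and a random unit vector
$\theta$ in the same space, such that
\begin{equation}\label{eq:prefix}
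\P\Big(\max_t\Big|\Big\langle\theta,\sum_{j\le t}\xi_jV_j\Big\rangle\Big|
\ge\tfrac16\sqrt{\Lambda\log U}\Big)\ge\tfrac12U^{-2}.
\end{equation}
We use each of the following two constructions with probability $1/2$.

In the first, present the plain input in $\R^M$. Let $\theta$ be independent and uniform on the
unit sphere of $\R^M$. Writing $\theta$ as a normalized Gaussian vector shows that
$|\theta_1|\ge\frac12\sqrt{\log U/M}$ with probability at least $1/U$. In case (i) of
Lemma \ref{lem:heat}, the event in \eqref{eq:prefix} therefore has probability at least $1/(2U)$
under this construction.

In the second, choose $r$ uniformly from $\{1,\dots,M\}$ and present $r-1$ plain rounds. Then
draw a fresh frame $\Phi$, and draw $\widetilde H,\widetilde\Sigma,y$ as above. Set
\[
\Psi=\begin{pmatrix}\Phi\widetilde\Sigma^{1/2}\\(\widetilde H-\widetilde\Sigma)^{1/2}\end{pmatrix},
\qquad \theta=\frac{\Psi\widetilde H^{-1}y}{\|\Psi\widetilde H^{-1}y\|},
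\]
and present the columns of $\Psi$. They have unit norm because $\Psi^\top\Psi=\widetilde H$.
Either $\sigma=0$, so that the state vanishes on $\R^T$ before this round, or
$\widetilde H=\widetilde\Sigma$. In both cases the inputs in this round are
\[
s=\widetilde\Sigma^{1/2}g+\widetilde H_<\xi,\qquad g=\Phi^\top u^{(r-1)} .
\]
A plain round would have had $s=g$.

Diaconis and Freedman \cite{DF} proved that the first $T\le M-4$ coordinates of a uniform point
on the sphere of radius $\sqrt M$ in $\R^M$ are within variation distance $2(T+3)/(M-T-3)$ of
$\cN(0,I_T)$. So, given the past, $g$ is within variation distance $C/T$ of
$\cN(0,\tau^2I_T)$. When $\tau\in[\tau_0,\sqrt\Lambda]$, we apply this to both sides of
Lemma \ref{lem:plant}. We then average over the past and over $r$. In case (ii) of
Lemma \ref{lem:heat}, this gives
\[
\P\big(|\langle y,\xi\rangle|\ge U^2/4\big)\ge
\frac1{4U}\Big(\frac c\Lambda-\frac CU\Big)-\frac CT\ge U^{-2}.
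\]
We have $\|\Psi\widetilde H^{-1}y\|^2=y^\top\widetilde H^{-1}y\le2U^3$. On the event above,
\[
|\langle\theta,\Psi\xi\rangle|\ge\frac{|\langle y,\xi\rangle|}{\sqrt{2U^3}}\ge\frac{\sqrt U}6 .
\]
So the error in direction $\theta$ is at least $\sqrt U/12\ge\frac16\sqrt{\Lambda\log U}$ either
just before or just after the last round. This proves \eqref{eq:prefix} in both cases.

Now choose an independent uniform time in $\{1,\dots,T^3\}$ and discard the later columns. Pad
to $T^3$ columns with a unit vector in one new coordinate, and call the result $V$. The outputs
up to the chosen time are unaffected. Hence
$|\langle\theta,V\xi\rangle|\ge\frac16\sqrt{\Lambda\log U}$ with probability at least
$\frac12U^{-2}T^{-3}\ge U^{-48}$. Finally, multiply $V$ by an orthogonal matrix that sends
$\theta$ to the first basis vector. Given $(V,\theta)$, this does not change the law of $\xi$,
because the law of $u_0$ is orthogonally invariant.
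\end{proof}

\section{One-bit Quantization}\label{onebit}

For data with unit columns and $m\le N$, \cite[Proposition 1]{ZS} shows that \eqref{eq:ZS},
with stochastic rounding and $C_0$ a large multiple of $\log N$, satisfies
\[
q\in\{\pm2K\}^N\qquad\text{and}\qquad\|X(w-q)\|_\infty=O(K\log N)
\]
with probability $1-O(1/N)$. Clipping the operator to $\{\pm2K\}$ changes nothing on this
event, and gives an undithered one-bit scheme. The next result matches this bound whenever $m$
is at least a fixed power of $N$.

\begin{proposition}\label{prop:onebit}
There are absolute constants $c,n_0>0$ such that the following holds for
$n=\min\{m,N\}\ge n_0$ and $w=(K/2,\dots,K/2)$. For every undithered scheme over $\{\pm2K\}$,
there is $X\in\R^{m\times N}$ with unit columns such that
\[
\P\big(\|X(w-q)\|_\infty\ge cK\log n\big)\ge1-\exp(-n^c).
\]
For schemes with dither, the same holds with $cK\log n/\sqrt{\log\log n}$.
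\end{proposition}

\begin{proof}
Rescale so that $K=1$. Then $\A\subset2\Z$, while neither $\omega=1/2$ nor $2\omega$ lies in
$2\Z$. Apply Theorem \ref{main} and average over $X$.
\end{proof}

\begin{remark}
An operator defined on an infinite grid agrees with its clipped version until it first leaves
$\A$. So, with the stated probability, it either leaves $\A$ or makes the stated error. The
bounds also survive a ReLU activation. Stack $X/\sqrt2$ on top of $-X/\sqrt2$. This preserves
the Gram matrix, and hence the law of $q$. Then use
$|a-b|=|a_+-b_+|+|(-a)_+-(-b)_+|$.
\end{remark}

\begin{remark}
Other one-pass algorithms do better on the same neuron and alphabet. Write
$K/2=-2K+4K\cdot\frac58$ and round the three binary digits of $5/8$ in turn, as in \cite{LSV}.
Use an independent copy of the online signing algorithm of \cite{AA} for each digit. Each signed
sum is a sum of three standard Gaussian vectors, so the error is $O(K\sqrt{\log m})$ with high
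probability. The extra factor in Proposition \ref{prop:onebit} is the cost of seeing the data
only through $\langle u_{t-1},X_t\rangle$.
\end{remark}

\section{Quantization with pruning}\label{prune}

The proof of Proposition \ref{prop:onebit} applies without change to $\{0,\pm2K\}$. So the
$O(K\log N)$ bound of \cite[Proposition 3]{ZS} for joint quantization and pruning is optimal in
the same sense. In this section we show that the grid hypothesis in Theorem \ref{main}(b) cannot
be dropped.

\subsection{Choice of $\mathcal T$ for an irrational alphabet}

Call $\vartheta\in\R$ \emph{nonresonant} if, for some $A$,
\[
\operatorname{dist}(j\vartheta,\Z)\ge e^{-Aj^2}\qquad\text{for all integers }j\ge1 .
\]
Almost every real number is nonresonant, and so is every algebraic irrational. We look for an
operator on $\{0,1,\vartheta\}$ that preserves a Gaussian law. This aim, and the alternating
series below, come from \cite{LSS}. The new point is that a rare use of the letter $\vartheta$
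removes the periodic obstruction for every fractional weight. It does so through the classical
cohomological equation for a circle rotation.

\begin{lemma}\label{lem:fixed}
Let $\vartheta$ be nonresonant. There is $\tau_*$ such that, for all $\tau\ge\tau_*$ and
$\alpha\in[0,1]$, some stochastic operator $\mathcal T:\R\to\{0,1,\vartheta\}$ satisfies
\[
Y\sim\cN(0,\tau^2)\quad\Longrightarrow\quad Y+\alpha-\mathcal T(Y)\sim\cN(0,\tau^2).
\]
Moreover, $\P(\mathcal T(Y)=\vartheta)=\mu e^{-\tau^2}$, where $\mu=\min\{\alpha,1-\alpha\}$.
\end{lemma}

\begin{proof}
Write $\varphi=\gamma_{\tau^2}$. We construct $f_0,f_\vartheta\ge0$ with
$f_1=\varphi-f_0-f_\vartheta\ge0$, and set $\mathcal T(y)=a$ with probability
$f_a(y)/\varphi(y)$. The density of $Y+\alpha-\mathcal T(Y)$ at $y+\alpha$ is then
$f_0(y)+f_1(y+1)+f_\vartheta(y+\vartheta)$. So we need
\begin{equation}\label{eq:balance}
f_0(y)-f_0(y+1)=R(y):=\varphi(y+\alpha)-\varphi(y+1)+f_\vartheta(y+1)-f_\vartheta(y+\vartheta).
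\end{equation}
By Poisson summation,
\[
\Pi(y):=\sum_{k\in\Z}\big(\varphi(y+\alpha+k)-\varphi(y+k)\big)
=\sum_{j\ne0}e^{-2\pi^2j^2\tau^2}(e^{2\pi ij\alpha}-1)e^{2\pi ijy}.
\]
Define the real, $1$-periodic function
\[
h(y)=\mu e^{-\tau^2}+\sum_{j\ne0}e^{-2\pi^2j^2\tau^2}\,
\frac{e^{2\pi ij\alpha}-1}{e^{2\pi ij\vartheta}-1}\,e^{2\pi ijy}.
\]
The fraction has absolute value at most $2\mu|j|e^{Aj^2}$. For large $\tau$, it follows that
$0\le h\le2\mu e^{-\tau^2}$. Also $h(y+\vartheta)-h(y)=\Pi(y)$. Set
$f_\vartheta=h\one_{[0,1)}$, which has integral $\mu e^{-\tau^2}$. Then
$\sum_{k\in\Z}R(y+k)=\Pi(y)+h(y)-h(y+\vartheta)=0$. Therefore
\begin{equation}\label{eq:f0}
f_0(y):=\sum_{k\ge0}R(y+k)=-\sum_{k<0}R(y+k)
\end{equation}
solves \eqref{eq:balance}. It remains to check that $0\le f_0\le\varphi-f_\vartheta$.

Let $y_0=1+|\vartheta|$. If $|y|\ge y_0$, then $f_\vartheta(y)=0$. For $y\ge y_0$, the first sum
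in \eqref{eq:f0} equals
\[
f^+(y):=\sum_{k\ge0}\big(\varphi(y+k+\alpha)-\varphi(y+k+1)\big).
\]
For $y\le-y_0$, the second expression in \eqref{eq:f0} equals
$\sum_{k\ge0}(\varphi(y-k)-\varphi(y-k-1+\alpha))$. In both cases we have an alternating series
with nonincreasing terms, so its value lies in $[0,\varphi(y)]$.

Now let $|y|<y_0$ and put $W(x)=-\sum_{k\ge0}\varphi'(x+k)$. Comparing the sum with an integral
gives $|W-\varphi|\le\|\varphi''\|_{L^1}\le2\tau^{-2}$. For large $\tau$, we thus have
$W(x)\ge1/(4\tau)$ on $|x|\le y_0+1$. Consequently both
\[
f^+(y)=\int_\alpha^1W(y+t)\,dt\qquad\text{and}\qquad
\varphi(y)-f^+(y)=\int_0^\alpha W(y+t)\,dt
\]
are at least $\mu/(4\tau)\ge4\mu e^{-\tau^2}$. Since $|f_0-f^+|$ and $f_\vartheta$ are each at
most $2\mu e^{-\tau^2}$, the required inequalities follow. None of the conditions on $\tau$
depends on $\alpha$.
\end{proof}

\subsection{Error analysis}

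\begin{proposition}\label{prop:upper}
There are an absolute constant $C$ and a dithered, memoryless scheme over $\{-K,0,\sqrt2K\}$
with the following property. For every $X\in\R^{m\times N}$, every $w$ with
$\|w\|_\infty\le K$, and every $\eta\in(0,1)$,
\[
\|X(w-q)\|_\infty\le CK\sqrt{\log(4m/\eta)}\,\max_t\|X_t\|
\]
with probability at least $1-\eta$. Moreover, $\P(q_t\ne0)\le1.01\,|w_t|/K$ for every $t$.
\end{proposition}

\begin{proof}
Set $q_t=0$ if $X_t=0$. Otherwise write the alphabet as $a+\Delta\{0,1,\vartheta\}$, where
\[
(a,\Delta,\vartheta)=
\begin{cases}
(0,\ \sqrt2K,\ -1/\sqrt2)&\text{if }w_t\ge0,\\
(-K,\ K,\ 1+\sqrt2)&\text{if }w_t<0.
\end{cases}
\]
Let $\tau_*\ge3$ work in Lemma \ref{lem:fixed} for both values of $\vartheta$, and take
$\sigma=\sqrt2K\tau_*\max_t\|X_t\|$. At step $t$, use the lemma with $\alpha=(w_t-a)/\Delta$ and
$\tau=\sigma/(\Delta\|X_t\|)$, and set
\[
q_t=a+\Delta\,\mathcal T(Y),\qquad Y=\frac{s_t}{\Delta\|X_t\|^2}.
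\]
Suppose that $u_{t-1}\sim\cN(0,\sigma^2I)$. Then $Y\sim\cN(0,\tau^2)$ is independent of the part
of $u_{t-1}$ orthogonal to $X_t$. The update leaves that part unchanged and replaces $Y$ by
$Y+\alpha-\mathcal T(Y)$. Hence $u_t\sim\cN(0,\sigma^2I)$. A union bound over the coordinates of
$u_0$ and $u_N$ gives $\|u_N-u_0\|_\infty\le2\sigma\sqrt{2\log(4m/\eta)}$ with probability at
least $1-\eta$.

Invariance also implies $\E\mathcal T(Y)=\alpha$, so
$\P(\mathcal T(Y)=1)=\alpha-\vartheta\mu e^{-\tau^2}$. If $w_t\ge0$, then
$\P(q_t\ne0)=\alpha+(1-\vartheta)\mu e^{-\tau^2}$. If $w_t<0$, then
$\P(q_t\ne0)=1-\alpha+\vartheta\mu e^{-\tau^2}$. Both are at most $(1+3e^{-9})|w_t|/K$.
\end{proof}

\begin{remark}
For $m=N$ and fixed $\eta$, no scheme improves this order. Take $w=(K/2,\dots,K/2)$ and a
uniformly random orthogonal matrix $X$. Then $s=X^\top u_0$, and hence $\xi$, is independent of
$X$. Given $\xi$, the error $X\xi$ is uniform on a sphere of radius at least $K\sqrt N/2$. Its
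largest coordinate is therefore $\Omega(K\sqrt{\log N})$ with probability tending to one.
\end{remark}

\begin{remark}
Normalize any finite alphabet so that its smallest and largest letters are $0$ and $1$. If all
letters are rational, then Theorem \ref{main}(b) applies to all but finitely many
$\omega\in[0,1]$. If some letter is nonresonant, the proof above gives error
$O(\sqrt{\log m})$ for unit columns and all $w\in[0,1]^N$. These two cases omit only alphabets
whose irrational letters are all extremely well approximated by rationals. The distinction is
asymptotic and assumes exact arithmetic, and the constants depend on the alphabet.
\end{remark}

Two questions remain open. We do not know whether the factor $\sqrt{\log\log n}$ in
Theorem \ref{main}(b) can be removed. Also, admissibility excludes $w=0$ with $\A=\{\pm1\}$, so
our lower bounds do not cover the pure signing problem.

\end{document}
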